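# Stack-Free Average Reward Policy Gradients for Shared and Recursive Options

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical average reward option-critic policy gradient theorem sums over every stack of active options, weighted by its stationary probability. The number of stacks is exponential in the depth, and once options may call themselves a stationary distribution need not exist. We prove a policy gradient theorem for finite option libraries with arbitrary sharing and recursion, in which the stack does not appear. Its critic has at most $3|\mathcal O||\mathcal S|^2$ entries and is determined by one-step temporal-difference (TD) errors. This critic can be far from the true value function, yet the gradient is exact. The theorem requires no ergodicity and holds even when the stack grows without bound. It assumes that returning calls have finite mean duration, and we show that differentiability can fail otherwise. We then prove that a two-timescale algorithm with this critic converges, with probability one, to the stationary points of the true average reward.

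## 1 Introduction

A skill is most useful when many tasks can reuse it. Bacon, Harb, and Precup (2017) learn options by gradient ascent, and Riemer, Liu, and Tesauro (2018) and Riemer et al. (2020) treat deep hierarchies. Dharmavaram, Riemer, and Bhatnagar (2019), henceforth DRB, obtain the average reward gradient theorem and analyze convergence with a linear critic. In these hierarchies an option is identified with the whole stack leading to it. Hence $N-1$ levels of $B$ reusable options require $B^{N-1}$ values per state, and recursion is excluded.

Dropping the stack from the critic leads into a trap. Suppose each cycle begins in $x_1$ or $x_2$ with equal probability. In $x_i$ the agent starts option $o_i$, which calls a shared option $w$. From $x_1$, $w$ steps to $y_2$ with probability $\theta$ and to $y_1$ otherwise. From $x_2$ it steps to $y_1$. Then $w$ terminates, and its caller ends the cycle with one action. Option $o_1$ earns $0$ in $y_1$ and $1$ in $y_2$, while $o_2$ earns $3$ in $y_1$. A critic that sees only $w$ and the current state pools the two callers. Up to a common constant, it values $y_1$ at $3/(2-\theta)$ and $y_2$ at $1$. Its one-step gradient estimate therefore has the wrong sign for every $\theta\in(0,1)$:

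$$\frac14\Big(1-\frac{3}{2-\theta}\Big)<0<\frac14=\frac{dJ}{d\theta}.$$

Inserting shared pass-through options between $o_i$ and $w$ defeats any fixed window of the option stack in the same way. We show that two changes remove the bias in general. The critic remembers the state in which the current option was called, and each call is credited with the TD error of its matching return.

The dependence of exit values on the caller is an old difficulty (Dietterich 2000). Marthi, Russell, and Andre (2006) recompute these values along the stack from exit distributions. The discounted gradient theorem of Zini et al. (2020) allows shared options, but sums over the agent's full internal state. Hahn et al. (2022) prove convergence of Q-learning for terminating recursive models that are deterministic or have a single exit. Average reward gradient theorems are known for finite multichain models (Lee and Ryu 2026) and for general chains with a stationary distribution (Rhee and Glynn 2017). Neither covers a stack that escapes to infinity.

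## 2 Policy-Gradient with a Stack-Free Critic

Let $(\mathcal S,\mathcal A,P,r)$ be a finite MDP and $\mathcal O$ a finite set of options. As in DRB, a root $o^0\in\mathcal O$ is never called and never terminates. Option $o$ has a policy $\pi(\cdot|s,o)$ over actions and non-root options, and a termination probability $\beta(s,o)$. Both depend on a shared parameter $\theta$.

A *frame* $f=(x,o)$ is an option together with the state $x$ in which it was called. The root has a single frame. The agent keeps a stack of frames and moves between three kinds of *nodes* of the top frame $f=(x,o)$, starting from a selection node of the root.

- At $\mathsf{sel}(f,s)$ it draws $u\sim\pi(\cdot|s,o)$. An action $u=a$ takes one environment step, earns $r(s,a)$, and leads to $\mathsf{arr}(f,s')$ with $s'\sim P(\cdot|s,a)$. An option $u=o'$ pushes $g=(s,o')$ and leads to $\mathsf{en}(g):=\mathsf{sel}(g,s)$.
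- At $\mathsf{arr}(f,s)$ it moves to $\mathsf{ex}(f,s)$ with probability $\beta(s,o)$, and to $\mathsf{sel}(f,s)$ otherwise.
- At $\mathsf{ex}(f,s)$ it *returns*: it pops $f$ and moves to $\mathsf{arr}(f^-,s)$, where $f^-$ is the frame beneath.

We keep only the nodes reachable from some initial state. Throughout we assume:

**(A)** $\pi$ and $\beta$ are differentiable in $\theta$. Which of the probabilities $\pi,\beta,1-\beta$ vanish does not depend on $\theta$. From each selection node, some chain of calls of positive probability ends in an action.

From node $n$, let $\tau_n\le\infty$ be the number of moves until the current invocation reaches its own exit node. Let $G(n,y)$ be the probability that it does so in state $y$, and write $G(g,y)=G(\mathsf{en}(g),y)$. We call $\theta$ **noncritical** if

$$E[\tau_n;\ \tau_n<\infty]<\infty\quad\text{for every node } n.$$

Calls are allowed never to return. Without recursion, every $\theta$ is noncritical. Appendix A.1 gives sufficient conditions with recursion.

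The nodes visited by invocations that never return form a finite Markov chain, the *spine*, whose transition matrix $\Lambda$ is given in Appendix A.2. We call its recurrent classes *regimes*. If all calls return, the spine is simply the agent observed at the root. In a regime $R$, the following long-run rates per environment step exist and are deterministic:

- the reward $J_R$;
- the rate $\mu(n)$ of visits to node $n$;
- the rate $c(f,g)$ of calls from frame $f$ to frame $g$.

A *critic* is a number $j$ and a function $v$ on nodes. We write $V(f,s),U(f,s),W(f,s)$ for the values of $v$ at the $\mathsf{sel}$, $\mathsf{arr}$ and $\mathsf{ex}$ nodes. With $g=(s,o')$, put

$$
\begin{aligned}
Q(f,s,a)&=r(s,a)-j+\sum_{s'}P(s'|s,a)\,U(f,s'),\\
Q(f,s,o')&=V(g,s)+\sum_y G(g,y)\,[U(f,y)-W(g,y)].
\end{aligned}\tag{1}
$$

The last sum replaces the callee's pooled exit values by those of its actual caller. The *critic equations*, one for each node with $\mu>0$, are

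$$
\begin{aligned}
V(f,s)&=\sum_u\pi(u|s,o)\,Q(f,s,u),\\
U(f,s)&=(1-\beta(s,o))\,V(f,s)+\beta(s,o)\,W(f,s),\\
0&=\sum_f c(f,g)\,[U(f,y)-W(g,y)].
\end{aligned}\tag{2}
$$

Here and below, $o$ denotes the option of the frame $f$.

**Theorem 1 (Stack-Free Average Reward Option-Critic Policy Gradient Theorem).** *Let $\theta$ be noncritical and let $R$ be a regime. Equations (2) have a solution. Every solution has $j=J_R$, and $v$ is unique on $\{\mu>0\}$ up to an additive constant. The regimes do not change near $\theta$, the rate $J_R$ is differentiable at $\theta$, and*

$$
\begin{aligned}
\nabla J_R=\sum_{f,s}\Big(&\mu(\mathsf{sel}(f,s))\sum_u\nabla\pi(u|s,o)\,Q(f,s,u)\\
&-\mu(\mathsf{arr}(f,s))\,\nabla\beta(s,o)\,[V(f,s)-W(f,s)]\Big).
\end{aligned}\tag{3}
$$

*With one regime, $J_R$ is the average reward $J$. In general, the expected average reward $J=\sum_R\Pr(R)J_R$ satisfies*

$$\nabla J=\sum_R\Pr(R)\nabla J_R+\sum_{n\text{ transient}}\mathsf N(n)\sum_{n'}\nabla\Lambda(n,n')\,\tilde J(n'),\tag{4}$$

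*where $\mathsf N(n)$ is the spine's expected number of visits to $n$, and $\tilde J(n')$ is the expected value of $J_R$ for the spine started at $n'$.*

*Proof.* See Appendix A.3. ∎

When the options form a tree, (3) reduces to Theorem 1 of DRB. With the root alone, (4) reduces to the multichain formula of Lee and Ryu (2026). For every nonrecursive library, the exact gradient can be computed in a number of arithmetic operations polynomial in $|\mathcal O|,|\mathcal S|,|\mathcal A|$ and $\dim\theta$, however many stacks there are. Appendix A.4 verifies these statements.

## 3 Two-Timescale Convergence

Learning does not require $G$, $\mu$ or $c$. For a move $\xi$ from $n$ to $n'$ and a critic $\omega=(j,v)$, define

$$\delta_\omega(\xi)=(r(s,a)-j)\,\mathbf 1\{\xi\text{ takes action }a\text{ in }s\}+v(n')-v(n).$$

If $\xi$ is not a return, let $z(\xi)=\mathbf 1_n$, and let $\psi(\xi)$ be the gradient of the log-probability of the agent's decision. If $\xi$ returns from $g=(x,o')$ to $f$, let

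$$z(\xi)=\mathbf 1_n+\mathbf 1_{\mathsf{sel}(f,x)},\qquad \psi(\xi)=\nabla\log\pi(o'|x,o).$$

Let $\nu(\xi)$ be the long-run fraction of moves of type $\xi$, and let $\kappa\in(0,1]$ be the fraction that are actions. Appendix A.3 shows that (2) and (3) are, respectively,

$$\sum_\xi\nu(\xi)\,z(\xi)\,\delta_\omega(\xi)=0,\qquad \sum_\xi\nu(\xi)\,\psi(\xi)\,\delta_\omega(\xi)=\kappa\nabla J_R.\tag{5}$$

In round $k$ the agent clears its stack down to the root and makes $m_k$ moves with parameter $\theta_k$. The environment is never reset. Write $\langle\cdot\rangle_k$ for the average over these moves, and $\Gamma$ for Euclidean projection onto a compact convex set $\Theta$. The updates are

$$
\omega_{k+1}=\omega_k-\frac\eta2\,\nabla_\omega\|\langle z\delta_\omega\rangle_k\|^2\Big|_{\omega=\omega_k},\qquad
\theta_{k+1}=\Gamma\big[\theta_k+\alpha_k\langle\psi\delta_{\omega_k}\rangle_k\big].\tag{6}
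$$

The critic descends the squared norm of the mean update, an idea of Sutton, Szepesvári, and Maei (2008). It touches $O(1)$ table entries per move at any depth. We measure stationarity by $\mathcal G(\theta)=\|\Gamma[\theta+\nabla J(\theta)]-\theta\|$.

**Theorem 2 (Convergence without Critic Bias).** *Let $\pi$ and $\beta$ be twice continuously differentiable near $\Theta$, and let every $\theta\in\Theta$ be noncritical with one regime. Fix $0<\eta\le1/6$. There is $\alpha_*>0$ such that the following holds. If $\alpha_k>0$, $\limsup_k\alpha_k<\alpha_*$, $\sum_k\alpha_k=\infty$ and $\sum_k1/m_k<\infty$, then with probability one*

$$\mathcal G(\theta_k)\to0,\qquad j_k-J(\theta_k)\to0,$$

*and the distance from $\omega_k$ to the solutions of (2) at $\theta_k$ tends to zero. For constant $\alpha_k$ and $m_k=\lceil k\log^2(k+1)\rceil$, the smallest value of $\mathcal G(\theta_k)^2$ within the first $T$ moves is $o(T^{-1/2}\log T)$ with probability one.*

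*Proof.* See Appendix B. ∎

DRB carry out their analysis for two levels, following Bhatnagar et al. (2009). Their limit set is defined by the mean update, which differs from $\nabla J$ by an approximation error. Finite-time bounds for linear TD critics carry a similar additive term (Chen and Zhao 2023). Konda and Tsitsiklis (2003) remove the bias for ergodic chains by using compatible features with TD(1), which does not bootstrap. Theorem 2 has no such term, uses only one-step errors, and permits unbounded depth. Its conclusion is first-order stationarity for the true $J$. We do not claim that the limit points are local maxima.

## 4 Illustrative Results

The following three examples are solved exactly.

**An accurate linear critic would be exponentially large.** Take $h$ levels with two options each, and states $(b,\ell)$ with $b=\pm1$ and $0\le\ell\le h$. In state $(1,h)$, the root and each option of level $\ell<h$ call a uniformly chosen option of the next level. In state $(b,\ell)$, an option $o$ of level $\ell$ flips $b$ with probability $p_o$, lowers $\ell$ by one, and terminates. In $(b,0)$ the root collects reward $b$ and the state returns to $(1,h)$.

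The true value of the stack $(o^1,\dots,o^h)$ in state $(1,h)$ is a constant plus $\prod_\ell(1-2p_{o^\ell})$. As the $p_o$ approach $0$ or $1$, these products approach all $2^h$ parity functions, which are orthonormal under the uniform law of the stack. Their squared projections onto the span of $d$ fixed features and the constant sum to at most $d+1$. The worst-case mean squared error in this state is therefore at least $1-(d+1)/2^h$. Our critic has $O(h^3)$ entries, so it is inaccurate here, but its gradient is exact.

**A gradient without a stationary distribution.** Take one state. The root calls $o_1$. Option $o_i$, $i=1,2$, calls the other with probability $\theta_i\in(\frac12,1)$ and acts otherwise, with $\beta=\frac12$. The action of $o_1$ pays $1$ and that of $o_2$ pays $0$. The stack grows linearly. At $\theta_1=\theta_2=\theta$, equations (2) are solved by $j=\frac12$ and

$$V_1=-V_2=\frac{3(1-\theta)}{4(1+2\theta)},\qquad U_1=W_2=-U_2=-W_1=\frac{V_1}3.$$

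Each selection node has rate $1/(2(1-\theta))$, so (3) gives

$$\frac{\partial J}{\partial\theta_1}=-\frac{3}{4(1-\theta)(1+2\theta)}.$$

**Noncriticality cannot be dropped.** Again take one state. With equal probabilities, the root takes an action paying $0$ or calls $o$. Option $o$ calls itself with probability $\theta\in(0,1)$, otherwise takes an action paying $1$, and has $\beta=\frac12$. The invocations form a branching process with mean offspring $2\theta$.

For $\theta<\frac12$, a call contains $(2-2\theta)/(1-2\theta)$ actions on average. At $\theta=\frac12$ this mean is infinite. For $\theta>\frac12$, some call by the root almost surely never returns. Thus

$$J(\theta)=\frac{2-2\theta}{3-4\theta}\quad(\theta\le\tfrac12),\qquad J(\theta)=1\quad(\theta\ge\tfrac12).$$

The only critical parameter is $\frac12$, and the one-sided derivatives there are $2$ and $0$.

## 5 Conclusion and Future Work

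For the average reward gradient, a critic needs only the current option, its entry state and the current state. This replaces an exponential sum by a polynomial one, extends the gradient theorem to recursion, and removes the critic bias from the convergence guarantee. The constants in Theorem 2 depend on the instance, and we have not bounded them polynomially in the depth. Such bounds, and convergence on parameter sets containing critical points, are left open.

## A Appendix

Sections A.1 and A.2 adapt three tools from probabilistic pushdown systems:

- the polynomial equations for return probabilities (Etessami and Yannakakis 2009);
- the link between their Jacobian and expected running time (Winkler and Katoen 2023);
- the finite chain of never-returning invocations (Esparza, Kučera, and Mayr 2004; Brázdil, Esparza, and Kučera 2005).

We prove what we use. The splitting of the critic in Lemma 3 is modeled on the inside–outside decomposition (Baker 1979).

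We write $\rho$ for the spectral radius and repeatedly use the following fact, along with its version for row vectors.

**(F)** If $M\ge0$ is a square matrix and a finite vector $w\ge0$ satisfies $w\ge w_0+Mw$ with $w_0>0$, then $\rho(M)<1$. Indeed, iterating gives $\sum_iM^iw_0\le w$.

### A.1 Return Probabilities

Let $H(n,n')$ be the probability that, from $n$, the next node of the same invocation is $n'$. A call from $f$ to $g=(s,o')$ contributes $\pi(o'|s,o)G(g,y)$ to $H(\mathsf{sel}(f,s),\mathsf{arr}(f,y))$. Let $D(n,\mathsf{en}(g))$ be the probability of calling $g$ at $n$, with all other entries zero. The rows of exit nodes vanish in both matrices. Put

$$L=H+D,\qquad q(n)=1-\sum_yG(n,y),\qquad Z=\{q=0\}.$$

Then $G=HG$ on non-exit rows. Also $q=Lq$, because an invocation fails to return either by being stuck in its present call or by failing to return from its next node. In particular, $Z$ is closed under $L$. By (A), the zero patterns of $G$ and $L$ do not depend on $\theta$.

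Let $p$ denote the vector of nonzero decision probabilities.

**Lemma 1.** *A noncritical $p_0$ has a neighborhood on which $G$ is analytic in $p$, the set $Z$ is constant, $\rho(L_Z)<1$, and $E[t^{\tau_n};\tau_n<\infty]$ is uniformly bounded for some $t>1$.*

*Proof.* Put $G_t(n,y)=E[t^{\tau_n};\text{exit in }y]$. Take as unknowns the entries with $n$ not an exit node and $G(n,y)>0$. The remaining entries are fixed at $0$ or $1$.

Decomposing at the first move gives $G_t=F_{p,t}(G_t)$, where $F$ is a polynomial map with nonnegative coefficients. An action or termination decision contributes $t$ times its probability times the entry at the next node. A call contributes
$$t^2\pi(o'|s,o)\sum_{y'}G_t(\mathsf{en}(g),y')\,G_t(\mathsf{arr}(f,y'),y).$$
Iterating $F$ from zero sums over increasing families of paths that exhaust the finite paths to the exit. Hence $G_t$ is the least nonnegative fixed point.

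Let $\mathcal T(n,y)=E[\tau_n;\text{exit in }y]$, which is finite at $p_0$. Differentiating from the left at $t=1$ gives $\mathcal T\ge G+F'(G)\mathcal T$. So $\rho(F'(G))<1$ by (F). The implicit function theorem gives a positive analytic fixed point $X(p,t)$ near $(p_0,1)$, with $\rho(F'(X))<1$. Minimality of $G_t$ and monotonicity of $F'$ give
$$0\le X-G_t=F(X)-F(G_t)\le F'(X)(X-G_t).$$
Thus $X=G_t$, which proves analyticity and the moment bound.

At $p_0$, the vector $w(n)=1+E\tau_n$ is finite on $Z$, and the first-move decomposition gives $w=\mathbf 1+L_Zw$. Hence $\rho(L_Z)<1$, and this persists nearby. For nearby $p$, the equation $q|_Z=L_Z\,q|_Z$ forces $q|_Z=0$. Outside $Z$, $q$ stays positive by continuity. ∎

*Sufficient conditions.* Without recursion, the chain of stacks and nodes is finite, so noncriticality is automatic. With recursion, fix $\bar p,\bar\beta\in(0,1)$. It suffices that one of the following holds for all non-root options and all states:

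- the total call probability is at most $\bar p$, and $\beta\ge\bar\beta>\bar p$;
- the total call probability is at least $\bar p$, and $\beta\le\bar\beta<\bar p$.

To see this, observe the stack height at successive selection nodes until the invocation returns. It is bounded above in the first case, and below in the second, by a random walk whose increments have geometric tails. The drift of this walk is $\bar p-(1-\bar p)\bar\beta/(1-\bar\beta)$, which has the sign of $\bar p-\bar\beta$. By Chernoff's bound, returning after exactly $i$ selections is exponentially unlikely in $i$. Such a return takes $O(i)$ moves.

### A.2 Long-Run Frequencies

Call $t$ a *spine time* if the invocation on top at time $t$ never returns. Time $0$ is one. After a spine time $t$, the next is $t+1$, unless the move is a call that returns. In that case it is the time just after that return. The moves between consecutive spine times form a *segment*.

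The probability of a prescribed initial list of segments ending at $n'$ is the product of their move probabilities times $q(n')$. So, given the earlier segments, a particular segment from $n$ to $n'$ has probability equal to the product of its own move probabilities times $q(n')/q(n)$. The segments therefore form a Markov renewal process over the finite chain

$$\Lambda(n,n')=L(n,n')\,q(n')/q(n),\qquad n,n'\notin Z.$$

By Lemma 1, segment lengths have locally uniform exponential moments. Also, $\Lambda$ is analytic in $p$ with a locally constant zero pattern, so the regimes are locally constant.

For a regime $R$, let $\mathcal N$ be the set of nodes reachable from $R$ in the graph of $L$.

**Lemma 2.** *On the event that the spine enters $R$, the frequencies $\nu$ exist almost surely and are deterministic. They are analytic in $p$, and $\kappa>0$. Moreover $\mu=\mu L$ and $\{\mu>0\}=\mathcal N$. Returns from $\mathsf{ex}(g,y)$ to $\mathsf{arr}(f,y)$ have rate $c(f,g)G(g,y)$.*

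*Proof.* The strong law for Markov renewal processes gives the frequencies, as ratios of stationary mean counts to the stationary mean segment length. It also shows that the segment in progress at time $T$ has length $o(T)$. Let $\bar\mu(n)$ be the frequency per move of node $n$. By the martingale strong law, a non-return move from $n$ has frequency $\bar\mu(n)$ times its probability.

Let $X_T$ count the calls from $f$ to $g$ among the first $T$ moves, and let $Y_T$ count those that eventually return in $y$. Then $Y_T$ differs from the number of such returns completed by time $T$ by at most the length of the current segment. Hence $(Y_T-G(g,y)X_T)/T$ converges almost surely and boundedly to some $\Xi$.

Let $\mathcal F_t$ be the history of the first $t$ moves. The Markov property gives $|E[Y_T-G(g,y)X_T\mid\mathcal F_t]|\le t$. So $E[\Xi\mid\mathcal F_t]=0$ for every $t$, and $\Xi=0$. This identifies the frequencies of returns. Counting arrivals at each node now gives $\bar\mu=\bar\mu L$.

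Once the spine enters $R$, only nodes of $\mathcal N$ are visited, and $\mathcal N\setminus R\subseteq Z$. On $\mathcal N$, the matrix $L$ is block triangular. One diagonal block is similar to the irreducible stochastic matrix $\Lambda_R$, and the other has spectral radius less than one. Thus $1$ is an algebraically simple eigenvalue, and its normalized left eigenvector $\bar\mu$ is analytic in $p$. This vector is positive on $R$, and hence on $\mathcal N$.

By (A), some node of $\mathcal N$ takes an action with positive probability, so $\kappa>0$. Finally, $\mu=\bar\mu/\kappa$, and every $\nu(\xi)$ is a product of factors already shown to be analytic. ∎

### A.3 Stack-Free Average Reward Policy Gradient

**Lemma 3.** *Equations (2) are solvable exactly when $j=J_R$. The solution $v$ on $\mathcal N$ is then unique up to an additive constant.*

*Proof.* For a node $n\in\mathcal N$ of frame $f$, change variables by
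$$v(n)=b(n)+\sum_yG(n,y)W(f,y),$$
so that $b=0$ at exit nodes. Only exit nodes in $\mathcal N$ occur in this sum. Let $\bar r(n)$ be the expected immediate reward at $n$, and $\bar a(n)$ the probability of an action.

The first two lines of (2) say that $v=\bar r-j\bar a+Hv+Db$ on non-exit rows. Since $G=HG$ there, they are equivalent to
$$b=\bar r-j\bar a+Lb\quad\text{on }\mathcal N.\tag{7}$$
By the proof of Lemma 2, (7) is solvable exactly when $\mu(\bar r-j\bar a)=0$, that is, when $j=J_R$. Its solutions then form a line.

Put $c(g)=\sum_fc(f,g)$. An exit node $\mathsf{ex}(g,y)\in\mathcal N$ has rate $\lambda(g,y)=c(g)G(g,y)>0$. The third line of (2) becomes
$$W(g,y)=\sum_f\frac{c(f,g)}{c(g)}\,b(\mathsf{arr}(f,y))+(MW)(g,y),\tag{8}$$
where $M$ is indexed by the exit nodes in $\mathcal N$ and
$$M\big((g,y),(f,y')\big)=\frac{c(f,g)}{c(g)}\,G(\mathsf{arr}(f,y),y').$$

We claim that $\rho(M)<1$. Fix $\mathsf{ex}(f,y')\in\mathcal N$, and let $\mathcal E$ be the nodes of frame $f$ with $q<1$. Every $H$-predecessor of a node in $\mathcal E$ lies in $\mathcal E$. The matrix $H_{\mathcal E}$ is substochastic, and every node of $\mathcal E$ leads to a zero row, so $\rho(H_{\mathcal E})<1$. Restricting $\mu=\mu H+\mu D$ to $\mathcal E$ gives
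$$\mu|_{\mathcal E}=c(f)\,\mathbf 1_{\mathsf{en}(f)}(I-H_{\mathcal E})^{-1}.$$
Thus, on $\mathcal E$, the ratio $\mu(n)/c(f)$ is the expected number of visits to $n$ by a single invocation of $f$, not counting its descendants.

An invocation lasts at least one move plus the durations of its children. If it returns, all its calls were made from $\mathcal E$. Take expectations on the event that it exits in $y'$, and multiply by $c(f)$. With $\mathcal T(g,y)=\mathcal T(\mathsf{en}(g),y)$, this gives
$$c(f)\mathcal T(f,y')\ge\lambda(f,y')+\sum_{g,y}c(f,g)\,\mathcal T(g,y)\,G(\mathsf{arr}(f,y),y').$$
So the finite row vector $w(g,y)=c(g)\mathcal T(g,y)$ satisfies $w\ge\lambda+wM$, and (F) proves the claim.

Each solution of (7) therefore determines exactly one solution of (8), so the solutions of (2) form a line. Adding a constant to $v$ preserves (2), which identifies that line. ∎

**Proof of Theorem 1.** Lemmas 1–3 give everything except (3) and (4). Fix a solution $\omega$ of (2) at $\theta$, and run the agent with a nearby parameter $\theta^\dagger$ in the regime $R$. Daggers mark quantities at $\theta^\dagger$.

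The function $v$ is bounded, however deep the stack becomes, and the terms $v(n')-v(n)$ telescope. So the total TD error per environment step tends to $J_R^\dagger-J_R$. Evaluating the same limit with the rates of Lemma 2, and using (1), gives

$$
\begin{aligned}
J_R^\dagger-J_R={}&\sum_{f,s}\mu^\dagger(\mathsf{sel}(f,s))\sum_u\pi^\dagger(u|s,o)\,[Q(f,s,u)-V(f,s)]\\
&+\sum_{f,s}\mu^\dagger(\mathsf{arr}(f,s))\,\big[(1-\beta^\dagger)V+\beta^\dagger W-U\big](f,s)\\
&+\sum_{f,g,y}c^\dagger(f,g)\,(G^\dagger-G)(g,y)\,[U(f,y)-W(g,y)].
\end{aligned}
$$

Apply the three lines of (2) to the three sums in turn. We obtain the exact identity

$$
\begin{aligned}
J_R^\dagger-J_R={}&\sum_{f,s}\mu^\dagger(\mathsf{sel}(f,s))\sum_u(\pi^\dagger-\pi)(u|s,o)\,Q(f,s,u)\\
&-\sum_{f,s}\mu^\dagger(\mathsf{arr}(f,s))\,(\beta^\dagger-\beta)(s,o)\,[V(f,s)-W(f,s)]\\
&+\sum_{f,g,y}(c^\dagger-c)(f,g)\,(G^\dagger-G)(g,y)\,[U(f,y)-W(g,y)].
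\end{aligned}\tag{9}
$$

By Lemmas 1 and 2, each of $\mu^\dagger-\mu$, $c^\dagger-c$ and $G^\dagger-G$ is $O(\|\theta^\dagger-\theta\|)$. The last sum is therefore of second order, and (3) follows.

For (4), the product rule leaves $\sum_RJ_R\nabla\Pr(R)$ to compute. Differentiate $\tilde J=\Lambda\tilde J$ on the transient nodes, holding the values on the regimes fixed. The derivative is $(I-\Lambda_{\rm tr})^{-1}(\nabla\Lambda)\tilde J$, where $\Lambda_{\rm tr}$ is the transient block. Its entry at the initial node is the second sum in (4). If the initial node is recurrent, both quantities are zero. ∎

**Proof of (5).** By Lemma 2, the coordinates of $\kappa^{-1}\sum_\xi\nu z\delta_\omega$ at $\mathsf{sel}(f,s)$, $\mathsf{arr}(f,s)$ and $\mathsf{ex}(g,y)$ are, respectively,
$$\mu\Big[\sum_u\pi Q-V\Big],\qquad\mu\big[(1-\beta)V+\beta W-U\big],\qquad G(g,y)\sum_fc(f,g)[U(f,y)-W(g,y)].$$
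In the first of these, the extra indicator carried by returns supplies the last sum in (1). This proves the first equivalence.

Likewise, in $\kappa^{-1}\sum_\xi\nu\psi\delta_\omega$, a selection $u$ together with its return, if any, contributes $\mu\,\nabla\pi\,(Q-V)$. A termination decision contributes $-\mu\,\nabla\beta\,(V-W)$. Since $\sum_u\nabla\pi=0$, these add up to (3). ∎

### A.4 Special Cases

In the model of DRB, the options are the prefixes $o^{0:\ell}$, and each has one possible caller. Let the finite augmented chain have a unique stationary distribution. For a frame with option $o^{0:\ell}$, set $V=Q_\Omega(s,o^{0:\ell})$. Let $U$ be the value just before its termination test, and let $W$ be the parent's $U$.

These values ignore entry states. Every difference $U(f,y)-W(g,y)$ in (1) and (2) vanishes, and what remains of (2) is the Bellman equation. Also $V-W=A_\Omega(s,o^{0:\ell})$.

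A level-$\ell$ termination test is reached with probability $\prod_{k>\ell}\beta^k$. A level-$\ell$ option is selected with probability $\prod_{k\ge\ell}\beta^k$ times $P_{\pi,\beta}$, the probability of the new higher-level options. Summing $\mu$ over entry states thus gives the weights in DRB's formula.

The support condition in (A) loses nothing in this case. For a finite chain with a unique stationary distribution, $J$ is smooth in all decision probabilities, including those equal to zero. A differentiable probability that vanishes at $\theta$ has zero gradient there. One may therefore apply Theorem 1 to the first-order expansion of the probabilities at $\theta$, which has locally constant support.

With the root alone, $q\equiv1$ and $\Lambda$ is the policy's chain with a trivial move inserted after each action. Then (4) is the formula of Lee and Ryu (2026).

Without recursion, $G$ is found from the lowest options upward by solving the linear systems $G=HG$ on the nodes that can reach an exit. Then $\mu$, (2) and (4) require only linear systems in $O(|\mathcal O||\mathcal S|^2)$ unknowns. Given the values and gradients of $\pi$ and $\beta$, this proves the operation count.

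## B Convergence Proofs

Since $\Theta$ is connected, Lemma 1 shows that $Z$, $R$ and $\mathcal N$ are constant on it. By compactness, the moment bounds are uniform, $\kappa$ is bounded away from zero, $\psi$ is bounded, and $\nabla J$ is Lipschitz. Below, $C$ denotes deterministic constants that do not depend on $k$, $\alpha_k$ or $m_k$.

Let $\hat\nu_k$ be the empirical distribution of the moves in round $k$, and put $\varepsilon_k=\|\hat\nu_k-\nu_{\theta_k}\|_1$.

**Lemma 4.** *$E\varepsilon_k^2\le C/m_k$.*

*Proof.* Condition on the earlier rounds, and continue round $k$ forever for the purpose of analysis. Fix $\xi$. Let segment $i$ start at $n_i$ and have length $\ell_i$. Let $Y_i$ be its number of moves of type $\xi$, minus $\nu(\xi)\ell_i$.

The function $\phi(n)=E[Y_i\mid n_i=n]$ has mean zero under the stationary law $\varpi$ of $\Lambda$. Hence $h=(I-\Lambda+\mathbf 1\varpi)^{-1}\phi$ solves $h-\Lambda h=\phi$, and it is bounded uniformly on $\Theta$. The variables $Y_i+h(n_{i+1})-h(n_i)$ are martingale differences for the filtration of segments, with uniformly bounded second moments.

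The index $\iota\le m_k$ of the segment containing move $m_k$ is a stopping time for this filtration. Therefore $E(\sum_{i\le \iota}Y_i)^2\le Cm_k$. This sum differs from $m_k(\hat\nu_k(\xi)-\nu(\xi))$ by at most $\ell_\iota$, and $E\ell_\iota^2\le\sum_{i\le m_k}E\ell_i^2\le Cm_k$. Summing over the finitely many $\xi$ completes the proof. ∎

**Proof of Theorem 2.** By Lemma 4, $\sum_k\varepsilon_k^2<\infty$ almost surely. We argue pathwise on this event.

*The critic.* Write $\sum_\xi\nu_\theta z\delta_\omega=A_\theta\omega+b_\theta$ and $\langle z\delta_\omega\rangle_k=\hat A_k\omega+\hat b_k$. Since $\|z\|^2\le2$ and $\|\nabla_\omega\delta\|^2\le3$, we have $\eta\|\hat A_k\|^2\le1$.

Lemma 3, applied with zero rewards, shows that $A_\theta$ has the same kernel for all $\theta$, namely
$$\mathcal K=\{(j,v):j=0,\ v\text{ constant on }\mathcal N\}.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$. By compactness, $\|A_\theta x\|\ge\sigma\|\Pi x\|$ for some $\sigma>0$. The solution $\omega^*(\theta)=-A_\theta^+b_\theta\in\mathcal K^\perp$ is Lipschitz, since $A_\theta$ and $b_\theta$ are continuously differentiable and $A_\theta$ has constant rank. Put
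$$x_k=\omega_k-\omega^*(\theta_k),\quad e_k=\|\Pi x_k\|,\quad\Delta_k=\|\theta_{k+1}-\theta_k\|,\quad E_k=\varepsilon_k^2(1+\|x_k\|^2).$$

The vector $\zeta_k=\hat A_k\omega^*(\theta_k)+\hat b_k$ has norm at most $C\varepsilon_k$. By (6),
$$x_k^+:=\omega_{k+1}-\omega^*(\theta_k)=x_k-\eta\hat A_k^\top(\hat A_kx_k+\zeta_k).$$
Expand the square, and use $\eta\|\hat A_k\|^2\le1$ and $\|\hat A_kx_k\|^2\ge\sigma^2e_k^2/2-CE_k$. With $\gamma=\eta\sigma^2/8$,
$$\|x_k^+\|^2\le\|x_k\|^2-\eta\|\hat A_kx_k\|^2+\eta\|\zeta_k\|^2\le\|x_k\|^2-4\gamma e_k^2+CE_k.$$
Also $\|\Pi x_k^+\|\le C(e_k+\sqrt{E_k})$. The difference $x_{k+1}-x_k^+$ lies in $\mathcal K^\perp$ and has norm at most $C\Delta_k$. Young's inequality now gives
$$\|x_{k+1}\|^2\le\|x_k\|^2-2\gamma e_k^2+C\Delta_k^2+CE_k.\tag{10}$$

*The actor.* Adding an element of $\mathcal K$ to $\omega$ changes no TD error of positive frequency. Hence (5) yields
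$$\langle\psi\delta_{\omega_k}\rangle_k=\kappa_k\nabla J(\theta_k)+\chi_k,\qquad\|\chi_k\|^2\le C(e_k^2+E_k),$$
where $\kappa_k=\kappa(\theta_k)$. This is the step at which Theorem 1 eliminates the approximation error. The projection inequality gives
$$\big(\kappa_k\nabla J(\theta_k)+\chi_k\big)^\top(\theta_{k+1}-\theta_k)\ge\Delta_k^2/\alpha_k.$$
Since $\nabla J$ is Lipschitz and $1\le1/\kappa_k\le C$,
$$J(\theta_{k+1})-J(\theta_k)\ge\frac{\Delta_k^2}{2\alpha_k}-C\alpha_k(e_k^2+E_k)-C\Delta_k^2.\tag{11}$$

*The coupled recursion.* Let $\Phi_k=1+\max_\Theta J-J(\theta_k)+\|x_k\|^2$, so that $E_k\le\varepsilon_k^2\Phi_k$. By (10) and (11), there is $\alpha_*\in(0,1]$ such that, whenever $\alpha_k\le\alpha_*$,
$$\Phi_{k+1}\le(1+C\varepsilon_k^2)\Phi_k-\gamma e_k^2-\frac{\Delta_k^2}{4\alpha_k}.$$
This holds for all large $k$. Since $\sum_k\varepsilon_k^2<\infty$, the sequence $\Phi_k$ is bounded, and
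$$\sum_k\big(e_k^2+E_k+\Delta_k^2/\alpha_k\big)<\infty.$$
The distance from $\omega_k$ to the solutions of (2) is $e_k$, and $|j_k-J(\theta_k)|\le e_k$. Both therefore tend to zero.

For projection onto a convex set, $\|\Gamma[\theta+tu]-\theta\|/t$ is nonincreasing in $t>0$. Taking $t=\alpha_k\kappa_k\le1$ and using nonexpansiveness of $\Gamma$ gives
$$\alpha_k\kappa_k\,\mathcal G(\theta_k)\le\Delta_k+\alpha_k\|\chi_k\|.$$
Hence $\sum_k\alpha_k\mathcal G(\theta_k)^2<\infty$, and so $\liminf_k\mathcal G(\theta_k)=0$.

The function $\mathcal G$ is Lipschitz, and $\Delta_k/\alpha_k$ is bounded along the path because $\omega_k$ is. For any $\epsilon>0$, each passage of $\mathcal G(\theta_k)$ from above $2\epsilon$ to below $\epsilon$ therefore adds at least a fixed positive amount to $\sum_k\alpha_k\mathcal G(\theta_k)^2$. There are only finitely many such passages, so $\mathcal G(\theta_k)\to0$.

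For constant $\alpha_k$, summability gives $\min_{k\le K}\mathcal G(\theta_k)^2=o(1/K)$. With $m_k=\lceil k\log^2(k+1)\rceil$, the first $T$ moves contain $K\asymp\sqrt T/\log T$ rounds, which gives the stated rate. ∎
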